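# A Short Convergence Proof for the Demyanov-Type Modification of Generalized Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lawphongpanich and Hearn (1987) gave an ascent algorithm for the Lagrangian dual of a problem over a finite set with a Slater point. We derive their convergence theorem from two elementary inequalities. If the algorithm does not stop and its tolerance ε satisfies their condition, then the dual values increase to the optimal value and every accumulation point of the iterates is optimal. We also show that the theorem cannot be read as asserting convergence to a single point, and that the condition on ε cannot be dropped.

## 1. INTRODUCTION

Lawphongpanich and Hearn (1987) turned generalized linear programming into an ascent method for the Lagrangian dual function $L$. Their method obtains a direction from a linear program built on all ε-optimal solutions of the Lagrangian subproblem, and then performs a line search. Their main result, Theorem 4.7, concerns infinite runs with a suitably chosen ε, and its proof shows that no subsequence of the iterates tends to a nonoptimal point. That proof argues by contradiction. It uses four lemmas, an optimality criterion derived from the Karush-Kuhn-Tucker conditions, the continuity of the value of an auxiliary parametric program, and several nested subsequences.

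In this paper, we prove the theorem directly. The value of the direction finding problem bounds the distance of $L$ from its maximum, up to an error that vanishes under the condition on ε. Each line search gains a fixed fraction of that value. Since the total gain is finite, the theorem follows. The proof uses only continuity and compactness.

Both estimates have antecedents. The first is a form of the gap bound of Frank and Wolfe (1956). The second rests on the observation, familiar from Zoutendijk (1960) and Demyanov and Malozemov (1974), that functions which are not ε-active cannot obstruct a short step. The closest analysis we know is that of Ravi, Collins and Singh (2019), who build on White (1993). They combine a gap bound with a stepwise bound for a nonsmooth Frank-Wolfe method, and they treat piecewise linear functions through nearly active pieces. Their method has a fixed feasible region and tolerances that tend to zero, and its analysis needs a curvature constant and an induction. Here ε is fixed. One trial step length serves all iterations, so there is no curvature term, and we obtain exact optimality by keeping the error in the gap bound instead of replacing it with ε.

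Section 2 sets up the dual problem, and Section 3 proves the first inequality. Section 4 states the algorithm and completes the proof. Section 5, on which the proof does not depend, shows why the theorem takes the form given here.

## 2. PRELIMINARIES

Let $X$ be a finite set, $f:X\to\mathbb R$, $g:X\to\mathbb R^m$ and $b\in\mathbb R^m$. The primal problem is

$$\text{P1:}\qquad \min\{f(x): g(x)\le b,\ x\in X\}.$$

Each $y\in X$ defines an affine function, or *piece*,

$$\ell_y(u)=f(y)+u\cdot[g(y)-b],$$

and the dual problem is

$$\text{D1:}\qquad L^*=\max\{L(u):u\ge 0\},\qquad\text{where } L(u)=\min_{y\in X}\ell_y(u).$$

Like Lawphongpanich and Hearn, we assume that some $x_0\in X$ satisfies $g(x_0)<b$ in every component. The set

$$S(\alpha)=\{u\ge0:\ \ell_{x_0}(u)\ge\alpha\}$$

is then compact for every $\alpha$. It contains every $u\ge 0$ with $L(u)\ge\alpha$, so (D1) has a solution $u^*$.

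Fix $\varepsilon>0$. The active and ε-active pieces at $u$ are indexed by

$$X(u)=\{y\in X:\ell_y(u)=L(u)\},\qquad X_\varepsilon(u)=\{y\in X:\ell_y(u)\le L(u)+\varepsilon\}.$$

## 3. THE DIRECTION FINDING PROBLEM

At a point $u_k\ge0$, the direction finding problem, which keeps its original label, is

$$
\begin{aligned}
\text{DF3:}\qquad w_k=\max_v\ &\min_{y\in X_\varepsilon(u_k)}\,[\ell_y(v)-\ell_y(u_k)]\\
\text{s.t. }\ &\ell_x(v)\ge L(u_k)\quad\text{for } x\in M^{k-1}\cup\{x_0\},\\
&v\ge0 .
\end{aligned}
$$

Note that $\ell_y(v)-\ell_y(u_k)=[g(y)-b]\cdot(v-u_k)$. In the original algorithm $M^{k-1}$ consists of points generated earlier. We allow it to be any subset of $X$.

The feasible region is a closed subset of $S(L(u_k))$, and it contains every $v\ge0$ with $L(v)\ge L(u_k)$. Hence the maximum is attained, and $u^*$ is feasible. Substituting $v=u^*$ and using $\ell_y(u^*)\ge L^*$ gives the first inequality:

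$$w_k\ \ge\ L^*-\max_{y\in X_\varepsilon(u_k)}\ell_y(u_k).\tag{3.1}$$

## 4. THE ASCENT ALGORITHM AND ITS CONVERGENCE

**The Ascent Algorithm** (Lawphongpanich and Hearn, 1987)

*Step 0.* Choose $u_1\ge0$ and put $k=1$.

*Step 1.* Let $v_k$ be any solution of (DF3). Stop if $w_k\le0$.

*Step 2.* Let $u_{k+1}$ be any maximizer of $L$ on the segment from $u_k$ to $v_k$.

*Step 3.* Compute $X_\varepsilon(u_{k+1})$, increase $k$ by one, and return to Step 1.

The original theorem assumes that ε has the property in Lemma 4.3 of that paper: along a subsequence converging to $\bar u$, eventually $X_\varepsilon(u_k)=X(\bar u)$. We need only one inclusion, along one subsequence.

**Condition (E).** There is a subsequence $u_k\to\bar u$, $k\in K$, such that $X_\varepsilon(u_k)\subseteq X(\bar u)$ for all $k\in K$.

The explicit values of ε chosen in that lemma satisfy $\ell_y(\bar u)>L(\bar u)+\varepsilon$ for all $y\notin X(\bar u)$. These finitely many strict inequalities persist near $\bar u$, so those values give (E).

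**Theorem 4.1:** Under the assumptions of Section 2, suppose that the algorithm generates an infinite sequence $\{u_k\}$ satisfying (E). Then $L(u_k)$ increases to $L^*$, every accumulation point of $\{u_k\}$ solves (D1), and the distance from $u_k$ to the solution set of (D1) tends to zero.

**Proof:** By Step 2, $L(u_k)$ is nondecreasing, so all $u_k$ and $v_k$ lie in the compact set $S(L(u_1))$. We can therefore fix $\tau\in(0,1]$ such that

$$\tau\,|\ell_y(v_k)-\ell_y(u_k)|\le\varepsilon/2\qquad\text{for all } y\in X \text{ and all } k.$$

In particular, $\tau w_k\le\varepsilon/2$. At the trial point $z_k=u_k+\tau(v_k-u_k)$,

$$
\ell_y(z_k)=\ell_y(u_k)+\tau[\ell_y(v_k)-\ell_y(u_k)]\ \ge\
\begin{cases}
L(u_k)+\tau w_k & \text{if } y\in X_\varepsilon(u_k),\\
L(u_k)+\varepsilon-\varepsilon/2 & \text{otherwise.}
\end{cases}
$$

Taking the minimum over $y$ gives the second inequality:

$$L(u_{k+1})\ \ge\ L(z_k)\ \ge\ L(u_k)+\tau w_k.\tag{4.1}$$

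Since $w_k>0$ and $L(u_k)\le L^*$ for all $k$, it follows that $w_k\to0$. On the other hand, (3.1) and (E) give, as $k\to\infty$ in $K$,

$$w_k\ \ge\ L^*-\max_{y\in X(\bar u)}\ell_y(u_k)\ \longrightarrow\ L^*-L(\bar u).$$

Thus $L(\bar u)=L^*$, and the monotone sequence $L(u_k)$ tends to $L^*$. By continuity, every accumulation point is optimal. The last assertion follows because $\{u_k\}$ is bounded. ∎

If the algorithm stops at $u_k$ instead, then (3.1) shows that $L(u_k)\ge L^*-\varepsilon$, and that $u_k$ is optimal when $X_\varepsilon(u_k)=X(u_k)$.

## 5. AN EXAMPLE AND THE MEANING OF CONVERGENCE

The original theorem is worded as convergence to an optimal solution, while its proof concerns accumulation points. The following example shows that the literal reading is false, and also that (E) is needed.

**Example 5.1:** For $u=(p,q,s)\ge0$, let

$$L(u)=-p+\min\{0,\ q-1,\ 2-q\}-|s-1|.$$

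This is the minimum of the six pieces $-p+h(q)\pm(s-1)$, where $h(q)$ is $0$, $q-1$ or $2-q$. It arises from (P1) when $X$ has six elements, $b=0$, and $f$ and $g$ list the constant terms and gradients. The piece with gradient $(-1,-1,-1)$ supplies $x_0$, and $L^*=0$.

Take $0<\varepsilon<1$, $|s-1|\le\varepsilon/2$ and $0\le p\le1$. At $u=(p,1,s)$, the ε-active pieces are the four in which $h(q)$ is $0$ or $q-1$. The objective of (DF3) at $v=(p',q',s')\ge 0$ is therefore

$$p-p'+\min\{0,\ q'-1\}-|s'-s|\ \le\ p .$$

The point $v=(0,2+p,s)$ attains this bound. It is feasible for every choice of $M^{k-1}$, because $L(v)=L(u)$.

If $p>0$, the function $t\mapsto L(u+t(v-u))$ has slope $p$ up to $t=1/(1+p)$ and slope $-1$ afterwards. The next iterate is thus $(p^2/(1+p),\,2,\,s)$. Symmetrically, at $(p,2,s)$ the point $(0,1-p,s)$ solves (DF3) and leads to $(p^2/(1+p),\,1,\,s)$. Starting from $(1,1,s)$, we obtain an infinite run whose accumulation points are $(0,1,s)$ and $(0,2,s)$.

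i) For $s=1$, the equality $X_\varepsilon(u_k)=X(\bar u)$ holds along both the odd and the even subsequence. The original hypothesis is met, but the iterates do not converge.

ii) For $s=1-\varepsilon/2$, we have $L(u_k)\to-\varepsilon/2<L^*$. So (E), which depends on the run, cannot be replaced by a requirement that ε be small in terms of the problem data alone.

iii) Started at $(0,1,1-\varepsilon/2)$, the algorithm stops immediately at a nonoptimal point. The separate claim of exact optimality at termination (Theorems 4.1 and 4.2 of the original paper) therefore needs a proviso such as the one at the end of Section 4.

The behavior in (i) is not special to this example. No rule for breaking ties, and no further assumption, can make an infinite run converge to a point.

**Theorem 5.2:** Under the assumptions of Section 2, and for any $\varepsilon>0$, an infinite sequence generated by the algorithm has no limit.

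**Proof:** Suppose that $u_k\to\bar u$, and let $Y=\{y\in X:\ell_y(\bar u)<L(\bar u)+\varepsilon\}$. By continuity, from some index onward,

$$X(u_k)\subseteq X(\bar u)\subseteq Y\subseteq X_\varepsilon(u_k).$$

Consider only such $k$. Since $X(u_{k+1})\subseteq X_\varepsilon(u_k)$ and $w_k>0$, every piece active at $u_{k+1}$ increases strictly in the direction $v_k-u_k$. The line search can therefore end only at $u_{k+1}=v_k$. Hence $\ell_y(u_{k+1})-\ell_y(u_k)\ge w_k$ for $y\in Y$, and summation gives

$$\ell_y(\bar u)-\ell_y(u_k)\ \ge\ \sum_{j\ge k}w_j\ >\ w_k\qquad\text{for } y\in Y.$$

Choosing $y\in X(u_k)$ shows that $L(\bar u)-L(u_k)>w_k$. Consequently, for $y\in X_\varepsilon(u_k)\setminus Y$,

$$\ell_y(\bar u)-\ell_y(u_k)\ \ge\ [L(\bar u)+\varepsilon]-[L(u_k)+\varepsilon]\ >\ w_k .$$

Thus $\bar u$ is feasible for (DF3) and has objective value greater than $w_k$, a contradiction. ∎

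For infinite runs, then, convergence has to mean convergence of the dual values and approach to the solution set, as proved in Theorem 4.1.
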